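# On Dominating the Elastic Net Under Every Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, shrinking the unlabeled predictions of the elastic net helps for lucky coefficient vectors and can hurt for unlucky ones. We show that the unlucky set can be removed altogether, for all unlabeled data sets at once. If the labeled model matrix has full column rank, one estimator has strictly smaller risk than the elastic net at every coefficient vector and on every nonzero unlabeled model matrix. Equivalently, the lasso and elastic net are inadmissible under the mean squared error *matrix*, an ordering in which least squares admits no Stein-type improvement. For almost every design with more variables than labeled cases, the same holds at every coefficient vector with fewer nonzero entries than the rank of the design. In the full rank case we also classify all estimators with a quadratic plus polyhedral penalty: such an improvement exists exactly when no nonzero linear combination of the estimated coefficients is affine in the responses. The dominating estimator uses no unlabeled data, and its gain is very small. An example shows that unlabeled data are needed to make a safe gain large.

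**Keywords:** admissibility, covariate shift, lasso, matrix mean squared error, usefulness of unlabeled data

## 1. Introduction

In a covariate shift problem, a regression is trained on labeled features $X_L$ and evaluated on unlabeled features $X_U$ that may look quite different. Ryan and Culp (2015) set out to beat the supervised elastic net (Zou and Hastie, 2005) in this setting by shrinking its unlabeled predictions. Their bounds divide the parameter space into a lucky part, where $\beta$ is roughly orthogonal to the unlabeled data, and an unlucky part with no guarantee. The bounds are explicit for least squares and ridge regression, but the authors describe the lasso and elastic net cases as intractable. In their unlucky simulations the adjustment loses on average. Two questions remain. Can the elastic net be beaten at *every* $\beta$? If so, what do the unlabeled data contribute?

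Later methods are also tailored to a given target. They include minimax linear estimation (Lei et al., 2021), debiasing at a test point (Tripuraneni and Mackey, 2020), and penalizing an auxiliary fit on the unlabeled cases (Yamamoto and Wainwright, 2026). These papers bound risks rather than compare them at every parameter value. Liu (2026) studies the in-sample gain from a ridge refit of the lasso.

Decision theory addresses one loss at a time. Admissible estimators of a normal mean are smooth (Sacks, 1963; Brown, 1971), so the lasso is inadmissible for in-sample loss, although no estimator beats it everywhere by more than a constant factor (Chen et al., 2017). Inadmissibility transfers between positive definite quadratic losses (Shinozaki, 1975), but the dominating estimator changes with the loss. That dependence can be essential. The Stein effect disappears when all quadratic losses must improve together (Brown, 1975; De Luca and Magnus, 2021).

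Our main result is that the elastic net $\widehat\beta$ behaves differently. One estimator $\widetilde\beta$ satisfies

$$\mathbb E\|X_U(\widetilde\beta-\beta)\|^2<\mathbb E\|X_U(\widehat\beta-\beta)\|^2\qquad\text{for every }X_U\ne0\text{ and every }\beta\in\Theta. \tag{1}$$

Here $\Theta=\mathbb R^p$ if $X_L$ has full column rank. For almost every design of rank $2\le r<p$, the set $\Theta$ consists of all vectors with fewer than $r$ nonzero entries. Any fixed positive lasso penalty is allowed, and no restricted eigenvalue or signal strength condition is needed. To our knowledge, Inequality (1) is new even for the lasso with two orthogonal variables.

The idea of perturbing an estimator near a point of nondifferentiability is due to Shao and Strawderman (1994), who improved the positive-part James–Stein rule under a single loss. Variance reduction by smoothing also underlies bagging (Bühlmann and Yu, 2002). The difficulty here is that a local gain has rank one, while the bias it creates can do harm in other directions. We use perturbations whose number of vanishing moments grows with distance from the origin, and pair them with a second correction for unlucky directions.

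Section 2 gives an overview with $p=2$, and Section 3 sets up the problem. Section 4 develops the geometry behind the risk results of Section 5. Section 6 examines the size of the gain and the role of unlabeled data. Discussion is in Section 7, and all proofs are in Appendix A.

## 2. Two Sources of Improvement

This section is motivation only. Take $X_L=I_2$ and unit error variance. The lasso soft-thresholds each response, so it is affine except along the *creases* $y_j=\pm\lambda_1$. Let $v$ be a single unlabeled case, and let $t$ be large.

### 2.1 Lucky Directions

Suppose $\beta=(t,t)^T$ and $v=(1,-1)^T$. Rounding a crease lowers the variance of $v^T\widehat\beta$. The nearest crease is at distance about $\|\beta\|/\sqrt2$ from $\beta$, so the gain has exponential order $e^{-\|\beta\|^2/4}$. This exceeds the effect of any correction concentrated near the origin, which has order close to $e^{-\|\beta\|^2/2}$.

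### 2.2 Unlucky Directions

Suppose $\beta=(t,0)^T$ and $v=(1,0)^T$. The creases of $v^T\widehat\beta$ are now about as far from $\beta$ as the origin is, so rounding them has no such advantage. However, $v^T\beta$ is large, and it helps to push the estimate outward when the responses fall near the origin.

Each correction covers the other's failures. Smoothing pays for the outward push in lucky directions, and the push pays for the bias of smoothing in unlucky directions. Neither depends on $v$.

## 3. A Framework for All Shifts

Let $Y_L\sim N(X_L\beta,\sigma^2I)$, where the columns of $X_L$ have unit length. The value of $\sigma$ is unknown but lies in a known compact subinterval of $(0,\infty)$. After rescaling, this interval is $[1,\bar\sigma]$. Define

$$\operatorname{MSE}(\widetilde\beta)=\mathbb E(\widetilde\beta-\beta)(\widetilde\beta-\beta)^T .$$

The unlabeled risk is $\operatorname{tr}\{X_U\operatorname{MSE}(\widetilde\beta)X_U^T\}$. Thus Inequality (1) says that $\operatorname{MSE}(\widehat\beta)-\operatorname{MSE}(\widetilde\beta)$ is positive definite on $\Theta$. When this holds for all $\sigma\in[1,\bar\sigma]$, we say that $\widetilde\beta$ *dominates $\widehat\beta$ under every shift* on $\Theta$.

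The baseline estimators solve

$$\widehat\beta=\arg\min_b\ \tfrac12\|Y_L-X_Lb\|^2+\tfrac12b^T\Omega b+f(b), \tag{2}$$

where $\Omega\succeq0$ and $f:\mathbb R^p\to[0,\infty]$ has a nonempty polyhedral epigraph. The *elastic net* has $\Omega=\lambda_2I$ and $f=\lambda_1\|\cdot\|_1$, with fixed $\lambda_1>0$ and $\lambda_2\ge0$. The lasso is the case $\lambda_2=0$. Problem (2) also includes the joint trained elastic net of Ryan and Culp (2015), sorted $\ell_1$ penalties, the constrained lasso, and nonnegative least squares. Write $G=X_L^TX_L+\Omega$.

Let $r=\operatorname{rank}(X_L)$, and let the columns of $O$ be an orthonormal basis of the column space of $X_L$. Problem (2) depends on the responses only through

$$y=O^TY_L\sim N(\theta,\sigma^2I_r),\qquad\text{where }X=O^TX_L\text{ and }\theta=X\beta .$$

The columns of $X$ are denoted $x_j$, and $X^+$ is its pseudoinverse.

Ryan and Culp (2015) compare risks conditionally on the active set and sign vector. Part (a) below shows that such a comparison can never favor a competitor at every $\beta$. Part (b) shows that $\Theta$ must be restricted when $r<p$.

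**Proposition 1** *Fix $\sigma$.*

*(a) Let $\widehat\beta$ be the elastic net with $G$ nonsingular, and condition on an active set and sign vector of positive probability. If a predictor has conditional unlabeled risk no larger than that of $X_U\widehat\beta$ at every $\beta$, then it equals $X_U\widehat\beta$ almost surely on that event.*

*(b) Let $r<p$, and let $\widehat\beta$ be a function of $y$ with finite risk. If $\operatorname{MSE}(\widetilde\beta)\preceq\operatorname{MSE}(\widehat\beta)$ at every $\beta\in\mathbb R^p$, then $\widetilde\beta=\widehat\beta$ almost surely.*

## 4. Geometry of Piecewise Affine Estimators

If Problem (2) has a unique solution for each $y$, that solution is continuous and affine on each of finitely many polyhedra covering $\mathbb R^r$ (Rockafellar and Wets, 1998, Chapters 2 and 12). In particular, it is Lipschitz. The construction in Section 5 uses only the following properties.

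*Assumption 1: The estimator $\widehat\beta(y)$ is continuous and piecewise affine. The set $\Theta$ is a closed cone with $\Theta\cap\ker X=\{0\}$.*

*Assumption 2: For each $v\neq0$, the function $v^T\widehat\beta(y)$ is not affine on $\mathbb R^r$.*

*Assumption 3: If $v\ne0$, $\beta\in\Theta\setminus\{0\}$, and $(v^T\beta)(v^TX^+\theta)\le0$, then $v^T\widehat\beta(y)$ is not affine on any half-space $\{y:\theta^Ty>R\}$.*

When $r=p$, the product in Assumption 3 is $(v^T\beta)^2$. The assumption then concerns only the exactly lucky pairs $v\perp\beta$.

### 4.1 Full Column Rank

Call $f$ *nondegenerate* if it is finite on some nonempty open set and there is no line on which it is finite and constant. Every polyhedral norm is nondegenerate.

**Proposition 2** *If $r=p$ and $f$ is nondegenerate, then Estimator (2) satisfies Assumptions 1–3 with $\Theta=\mathbb R^p$.*

### 4.2 More Variables than Labeled Cases

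Let $\Theta_r$ be the set of vectors with fewer than $r$ nonzero entries. "Almost every design" refers to columns $x_j$ drawn independently and uniformly from the unit sphere of $\mathbb R^r$. This includes centered and standardized Gaussian designs.

**Proposition 3** *Fix $2\le r<p$, $\lambda_1>0$, and $\lambda_2\ge0$. For almost every design, the elastic net is unique and satisfies Assumptions 1–3 with $\Theta=\Theta_r$.*

### 4.3 Creases

Choose finitely many hyperplanes that cut $\mathbb R^r$ into closed chambers on which $\widehat\beta$ is affine. A *crease* $F$ is an $(r-1)$-dimensional face shared by two chambers. Let $n_F$ be a unit normal to $F$, and let $\operatorname{rec}F$ be its recession cone.

Pick a closed $(r-1)$-dimensional ball $D_F$ in the relative interior of $F$, and set $T_F=D_F+\operatorname{rec}F$. The cone $\operatorname{rec}F$ lies in the recession cones of both chambers. Hence there is a $w_0>0$ such that $x+tn_F$ lies in one of these chambers whenever $x\in T_F$ and $|t|\le w_0$. By continuity, on this set

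$$\widehat\beta(x+tn_F)=\widehat\beta(x)+tB_F+t_+J_F \tag{3}$$

for fixed $B_F,J_F\in\mathbb R^p$. We call $J_F$ the *jump* at $F$. Integrals over $T_F$ use $(r-1)$-dimensional measure, which is counting measure if $r=1$.

The next result makes the two cases of Section 2 exhaustive.

**Proposition 4** *Under Assumptions 1–3, there is a $\delta>0$ such that every unit vector $v$ satisfies $\sum_F(v^TJ_F)^2\ge\delta$, and every pair of a unit vector $v$ and a $\beta\in\Theta$ satisfies at least one of the following.*

- *Unlucky: $(v^T\beta)(v^TX^+\theta)\ge\delta\|\theta\|^2$.*
- *Lucky: $|v^TJ_F|\ge\delta$ and $\theta^Ta\ge\delta\|\theta\|$ for some crease $F$ and some $a\in\operatorname{rec}F$ with $\|a\|\le1$.*

## 5. Performance Bounds

For a bounded correction $h:\mathbb R^r\to\mathbb R^p$ and a unit vector $v$, define

$$\ell(y)=\exp\Big\{\frac{\theta^Ty-\|y\|^2/2}{\sigma^2}\Big\},\qquad
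\Delta(h)=\int\Big\{2\,v^T(\widehat\beta-\beta)\,v^Th+(v^Th)^2\Big\}\ell\,dy .$$

Then

$$v^T\{\operatorname{MSE}(\widehat\beta+h)-\operatorname{MSE}(\widehat\beta)\}v=(2\pi\sigma^2)^{-r/2}e^{-\|\theta\|^2/(2\sigma^2)}\Delta(h). \tag{4}$$

The functional $\Delta$ is convex and $\Delta(0)=0$. The gain available at the creases is measured by

$$W=\sum_F(v^TJ_F)^2\int_{T_F}(1+\|x\|^2)^{-21}\ell(x)\,dx .$$

Both $\Delta$ and $W$ depend on $(v,\beta,\sigma)$. The bounds below hold uniformly over unit $v$, $\beta\in\Theta$, and $\sigma\in[1,\bar\sigma]$.

The first correction smooths the creases. For even $k$, let $\eta_k=(-1)^{k/2}P_k$, where $P_k$ is the Legendre polynomial of degree $k$. Given $K\ge1$ and $x\in T_F$, put $k=k(x)=2\lceil K(1+\|x\|^2)\rceil$ and

$$h_F(x+tn_F)=\frac{\eta_k(k^5t)}{16k^8}\,J_F\qquad\text{for }|t|\le k^{-5}. \tag{5}$$

Set $h_F=0$ elsewhere, and let $h_1$ be the average of the $h_F$ over all creases.

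**Proposition 5** *Under Assumptions 1–3, there is a $c_1>0$ such that, for each $\varepsilon>0$ and all sufficiently large $K$,*

$$\Delta(h_1)\le-c_1K^{-21}W+e^{-K}e^{\varepsilon\|\theta\|^2}.$$

The second correction is the outward push

$$h_2(y)=e^{-M\|y\|^2/2}X^+y. \tag{6}$$

**Proposition 6** *Under Assumptions 1–3, there are positive constants $M,c_2,C_2,\varepsilon$ such that*

$$\Delta(h_2)\le C_2W-c_2e^{\varepsilon\|\theta\|^2}.$$

The same two terms occur in these bounds with opposite signs. Because $e^{-K}$ is eventually much smaller than $K^{-21}$, a combination of the corrections is an improvement everywhere.

**Theorem 7** *Let Assumptions 1–3 hold, and set*

$$\widetilde\beta=\widehat\beta+\tfrac12\Big(h_1+\frac{c_1}{C_2K^{21}}\,h_2\Big).$$

*For each sufficiently large $K$, there is a $c>0$ such that*

$$\operatorname{MSE}(\widetilde\beta)\preceq\operatorname{MSE}(\widehat\beta)-c\,e^{-\|X_L\beta\|^2/(2\sigma^2)}I \tag{7}$$

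*for all $\beta\in\Theta$ and $\sigma\in[1,\bar\sigma]$.*

The geometry of Section 4 now yields the two main results.

**Theorem 8** *Let $X_L$ have full column rank, and let $\widehat\beta$ solve Problem (2). The following are equivalent.*

*(a) Some estimator dominates $\widehat\beta$ under every shift on $\mathbb R^p$.*

*(b) No nonzero linear combination $v^T\widehat\beta$ is affine in $Y_L$.*

*(c) The penalty $f$ is nondegenerate.*

*In particular, (a) holds for the lasso and elastic net, and fails for least squares and ridge regression.*

**Theorem 9** *Fix $2\le r<p$, $\lambda_1>0$, and $\lambda_2\ge0$. For almost every design, some estimator dominates the elastic net under every shift on $\Theta_r$.*

Lack of smoothness alone does not explain Theorem 8. For $p\ge2$, the penalty $f(b)=|b_1|$ gives a nonsmooth estimator for which (a) fails. Theorem 9 covers the simulation models of Ryan and Culp (2015), where $p=1000$, $r=99$, and ten coefficients are nonzero. At fixed tuning, it applies to their lucky and unlucky scenarios alike.

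## 6. Examples on the Size of the Gain

The guaranteed gain in Bound (7) has Gaussian decay in $\beta$. For the elastic net with a ridge component, this cannot be avoided.

**Proposition 10** *Let $r=p\ge2$ and $\lambda_1,\lambda_2>0$, and fix $\sigma$. If $\operatorname{MSE}(\widetilde\beta)\preceq\operatorname{MSE}(\widehat\beta)$ at every $\beta$, then for some $c>0$ the smallest eigenvalue of $\operatorname{MSE}(\widehat\beta)-\operatorname{MSE}(\widetilde\beta)$ is at most $e^{-c\|\beta\|^2}$ along an unbounded sequence of $\beta$.*

A method that sees $X_U$ has only one loss to protect, and this can make a large difference. Let $X_L=I_p$ and $\sigma=1$, and let $\widehat\beta$ be the lasso with $\lambda_1$ fixed. Put $\beta^*=(0,p,\dots,p)^T$, and let $X_U$ be the orthogonal projection onto the complement of $\beta^*$. Then $\beta^*$ is exactly lucky.

**Theorem 11** *As $p\to\infty$ in this example, the lasso has unlabeled risk $(1+o(1))p$ at $\beta^*$. Moreover:*

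*(a) Every estimator with $\operatorname{MSE}(\widetilde\beta)\preceq\operatorname{MSE}(\widehat\beta)$ at all $\beta$ has unlabeled risk at least $(1-o(1))p$ at $\beta^*$.*

*(b) For large $p$, a predictor that uses $X_U$ has smaller unlabeled risk than the lasso at every $\beta$, and risk at most $e^{-cp}$ at $\beta^*$, where $c>0$ does not depend on $p$.*

The predictor in (b) sets all unlabeled predictions to zero when a test indicates a lucky $\beta$. This is the extreme form of the shrinkage proposed by Ryan and Culp (2015).

## 7. Discussion

The elastic net can be beaten under covariate shift without a lucky coefficient vector and without unlabeled data. The value of those data lies in the size of the improvement. In Theorem 11, a method that is safe for every shift removes a vanishing fraction of the risk, while a method that is safe for the observed shift removes nearly all of it.

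These are admissibility results. The correction in Theorem 7 is tiny, does not preserve exact sparsity, and may involve exponentially many creases. The proofs use Gaussian errors, fixed tuning parameters, and a known interval for $\sigma$. Whether a practically useful gain is compatible with dominance under every shift at moderate signal sizes remains open.

## Appendix A. Proofs

Unnumbered constants $c,C$ are positive and may change from line to line.

### A.1 Framework

**Proof of Proposition 1** (a) Let $\mathcal E$ be the event, with active set $\mathcal A$ and signs $s$. Consider the prior on $\{\beta:\beta_j=0\text{ for }j\notin\mathcal A\}$ with density proportional to

$$\mathbb P_\beta(\mathcal E)\exp\{-(\lambda_1s^T\beta_{\mathcal A}+\lambda_2\|\beta_{\mathcal A}\|^2/2)/\sigma^2\}.$$

Let $V(Y_L)$ be the minimum value in Problem (2). Multiply the prior by the conditional density of $Y_L$ given $\mathcal E$. Completing the square with the stationarity equations on $\mathcal A$ gives a joint density proportional to

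$$1_{\mathcal E}\exp\Big\{-\frac{V(Y_L)}{\sigma^2}-\frac{(\beta-\widehat\beta)_{\mathcal A}^TG_{\mathcal A\mathcal A}(\beta-\widehat\beta)_{\mathcal A}}{2\sigma^2}\Big\}.$$

Since $\|X_Lb\|\le\|b\|_1$, we have $V(Y_L)\ge\lambda_1\|Y_L\|-\lambda_1^2/2$. The prior is therefore proper, its posterior mean is $\widehat\beta$, and the Bayes risk is finite. Thus $X_U\widehat\beta$ is the almost surely unique Bayes predictor in the conditional experiment.

(b) Put $h=\widetilde\beta-\widehat\beta$ and $H=\mathbb E_\beta h$, and take $0\ne z\in\ker X$. Replacing $\beta$ by $\beta+tz$ changes $\operatorname{MSE}(\widetilde\beta)-\operatorname{MSE}(\widehat\beta)$ by $-t(zH^T+Hz^T)$. The difference is negative semidefinite for all real $t$, so $zH^T+Hz^T=0$ and hence $H=0$. As $y$ is complete and sufficient, $\mathbb E(h\mid y)=0$. The difference then equals $\mathbb Ehh^T$, which forces $h=0$. ■

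### A.2 Geometry Results

**Proof of Proposition 2** Assumption 1 holds because $G\succ0$. Regard $\widehat\beta$ as a function of $z=X^Ty$. It is the gradient of the convex conjugate of $\frac12b^TGb+f(b)$, so its Jacobian is symmetric almost everywhere. Also, $u(z)=z-G\widehat\beta(z)$ belongs to $\partial f(\widehat\beta(z))$.

The half-spaces in Assumption 3 are $\{z:\beta^Tz>R\}$ with $v\perp\beta$. Like $\mathbb R^p$ itself, they are invariant under translation along $v$. Suppose $v^T\widehat\beta$ is affine on one of these sets, with gradient $b$. By symmetry of the Jacobian, for $z$ in the set and all real $t$,

$$\widehat\beta(z+tv)=\widehat\beta(z)+tb,\qquad u(z)+t(v-Gb)\in\partial f(\widehat\beta(z)+tb).$$

Suppose $b\ne0$. The function $t\mapsto f(\widehat\beta(z)+tb)$ is finite and polyhedral, with subgradient $b^Tu(z)+tb^T(v-Gb)$ at $t$. Its slopes are bounded, so $b^T(v-Gb)=0$ and the function is affine. Being nonnegative, it is constant, which contradicts nondegeneracy.

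If $b=0$, then $u(z)+tv$ is a subgradient at the same point for every $t$. The domain of $f$ then lies in a hyperplane normal to $v$, again a contradiction. ■

**Proof of Proposition 3** For almost every design, any $r$ columns are linearly independent. Hence no two columns are parallel and $\Theta_r\cap\ker X=\{0\}$. Fix a nonzero $\beta\in\Theta_r$, and suppose $v^T\widehat\beta$ is affine on $\mathcal H=\{y:\theta^Ty>R\}$. We show that $v=0$, which gives Assumptions 2 and 3.

*Case $\lambda_2>0$.* The solution is unique and equals $G^{-1}(X^Ty-\lambda_1s(y))$, where $s(y)$ is a subgradient of the $\ell_1$ norm at $\widehat\beta$. Put

$$m_j=XG^{-1}e_j=(XX^T+\lambda_2I)^{-1}x_j .$$

No two $m_j$ are parallel.

For almost every design, no $m_j$ lies in the span of $r-1$ columns. Indeed, the determinant formed by $m_j$ and given $r-1$ columns is analytic on a connected product of spheres, so it suffices to find one design where it is nonzero. Take the given columns to be $e_1,\dots,e_{r-1}$. If $x_j$ is not among them, set all other columns to $e_r$. If $x_j=e_1$, set all other columns to $(e_1+e_r)/\sqrt2$. In both cases the last entry of $m_j$ is nonzero. It follows that $\theta$ is parallel to no $m_j$.

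Let $b=G^{-1}v$. The function $b^Ts(y)$ is affine and bounded on $\mathcal H$, hence constant there. If every $m_j^Ty$ is nonzero, then $s_j(ty)=\operatorname{sign}(m_j^Ty)$ for large $t$. Thus $\sum_jb_j\operatorname{sign}(m_j^Ty)$ is constant on $\{\theta^Ty>0\}$ away from the hyperplanes $m_j^\perp$. Each $m_j^\perp$ meets this half-space at a point lying on none of the others. Crossing there changes the sum by $\pm2b_j$. Hence $b=0$ and $v=0$.

*Case $\lambda_2=0$.* The lasso is unique if no affine subspace of dimension $k<r$ contains $k+2$ signed columns with distinct indices (Tibshirani, 2013). This holds for almost every design. For $\epsilon=\pm1$ and $t\ge0$, the optimality conditions give

$$\widehat\beta(u+t\epsilon x_j)=t\epsilon e_j\qquad\text{if }\|X^Tu\|_\infty\le\lambda_1\text{ and }\epsilon x_j^Tu=\lambda_1. \tag{8}$$

Because $|x_i^Tx_j|<1$ for $i\neq j$, the permitted $u$ fill a neighborhood of $\lambda_1\epsilon x_j$ in the hyperplane $\epsilon x_j^Tu=\lambda_1$.

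Let $a$ be the gradient of $v^T\widehat\beta$ on $\mathcal H$. If $\epsilon\theta^Tx_j>0$, take $t$ large in Identity (8) and vary $u$. This shows that $a$ is a multiple of $x_j$. At most $r-1\le p-2$ columns are orthogonal to $\theta$, so this applies to two different $j$, and $a=0$.

For any $j$, now choose $\epsilon$ with $\epsilon\theta^Tx_j\ge0$. The ray in Identity (8) stays within bounded distance of $\mathcal H$. Since $\widehat\beta$ is Lipschitz, $t\epsilon v_j$ is bounded as $t\to\infty$. Hence $v_j=0$. ■

**Proof of Proposition 4** If $v^TJ_F=0$ for every crease meeting an open convex set, then $v^T\widehat\beta$ is affine on that set. This follows by joining any two chambers with a generic segment in the set. Assumption 2 and compactness now give the first claim.

For the second claim, homogeneity lets us work on the compact set where $\|v\|=\|\theta\|=1$ and $\beta\in\Theta$. Consider the continuous function

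$$\max\Big[(v^T\beta)(v^TX^+\theta),\ \max_F\min\Big\{|v^TJ_F|,\ \max_{a\in\operatorname{rec}F,\ \|a\|\le1}\theta^Ta\Big\}\Big].$$

Suppose its first argument is not positive. By Assumption 3, each half-space $\{\theta^Ty>R\}$ meets a crease with $v^TJ_F\ne0$. There are finitely many creases, so $\theta^Ty$ is unbounded above on one such $F$. As $F$ is a polyhedron, $\theta^Ta>0$ for some $a\in\operatorname{rec}F$. The function is therefore positive everywhere and has a positive minimum. ■

### A.3 Performance Bounds

In this subsection, $c$ and $C$ do not depend on $v,\beta,\sigma$, or $K$. Assumption 1 gives $\|\widehat\beta(y)\|\le C(1+\|y\|)$, and $\|\beta\|\le C\|\theta\|$ on $\Theta$.

**Proof of Proposition 5** On $[-1,1]$, the polynomial $\eta_k$ is bounded by one and orthogonal to all polynomials of lower degree. Multiply Legendre's equation $((1-t^2)P_k')'=-k(k+1)P_k$ by $t$ and integrate over $[0,1]$. For even $k\ge2$, this gives

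$$\int_0^1t\eta_k(t)\,dt=-\frac{|P_k(0)|}{(k-1)(k+2)}\le-\frac1{2k^3}, \tag{9}$$

because $|P_k(0)|=2^{-k}\binom{k}{k/2}\ge1/(k+1)$.

Fix $F$ and $x\in T_F$. Write $g=v^TJ_F$, $w=k^{-5}$, and $A=w/(16k^3)$. For large $K$ we have $w\le w_0$, so Equation (3) gives

$$v^T\{\widehat\beta(x+tn_F)-\beta\}=\alpha_0+\alpha_1t+gt_+,\qquad|\alpha_0|+|\alpha_1|\le C(1+\|x\|+\|\theta\|).$$

Also $\ell(x+tn_F)=\ell(x)\rho(t)$, where $\rho(t)=\exp\{(t\,n_F^T(\theta-x)-t^2/2)/\sigma^2\}$. Therefore $\Delta(h_F)=\int_{T_F}\ell(x)I(x)\,dx$, with

$$I(x)=\int_{-w}^w\Big\{2gA(\alpha_0+\alpha_1t)\eta_k(t/w)+2g^2At_+\eta_k(t/w)+g^2A^2\eta_k(t/w)^2\Big\}\rho(t)\,dt .$$

*Points with $k(x)\ge\|\theta\|$.* Here $\|x\|\le k$ as well. The entire function $(\alpha_0+\alpha_1t)\rho(t)$ is bounded by $Ck$ on the complex disc $|t|\le1/k$. By Cauchy's estimates, it differs on $[-w,w]$ from its Taylor polynomial of degree $k-1$ by at most $Ck(wk)^k=Ck^{1-4k}$. By orthogonality, the first term of $I(x)$ is at most $e^{-k}$ for large $K$.

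On $[-w,w]$ we have $|\rho-1|\le Ck^{-4}$. By Inequality (9), the second term is at most $-g^2Aw^2/(2k^3)$ for large $K$. The third is at most $4g^2A^2w$. Substituting $A$ and $w$ yields

$$I(x)+g^2k^{-21}/64\le e^{-k}.$$

Since $\sigma\ge1$, we have $\ell(x)\le e^{\|\theta\|\|x\|}\le\exp\{\|\theta\|^2/(4K)+K\|x\|^2\}$. As $k\ge2K(1+\|x\|^2)$, it follows that for large $K$,

$$\int_{T_F}e^{-k}\ell\,dx\le Ce^{-2K+\|\theta\|^2/(4K)}\le\tfrac12e^{-K+\varepsilon\|\theta\|^2}.$$

*Points with $k(x)<\|\theta\|$.* Such points exist only if $\|\theta\|>2K$, and they satisfy $\|x\|\le\|\theta\|^{1/2}$. Bounding every term in absolute value, the integral of $\ell(x)\{I(x)+g^2k^{-21}/64\}$ over these points is at most

$$C\|\theta\|^r\exp\{\|\theta\|^{3/2}+\|\theta\|\}.$$

For large $K$ and $\|\theta\|>2K$, this is at most $\frac12e^{-\|\theta\|/2+\varepsilon\|\theta\|^2}\le\frac12e^{-K+\varepsilon\|\theta\|^2}$.

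Adding the two parts gives

$$\Delta(h_F)\le-\frac{g^2}{64}\int_{T_F}k(x)^{-21}\ell(x)\,dx+e^{-K+\varepsilon\|\theta\|^2}.$$

Finally, use $k(x)\le4K(1+\|x\|^2)$ and average over $F$ by convexity. ■

**Proof of Proposition 6** Let $M\ge1$, $\kappa=1+M\sigma^2$, and $Z=\exp\{\|\theta\|^2/(2\sigma^2\kappa)\}$. The function $e^{-M\|y\|^2/2}\ell(y)$ equals $(2\pi\sigma^2/\kappa)^{r/2}Z$ times the $N(\theta/\kappa,\sigma^2I/\kappa)$ density. Bound $e^{-M\|y\|^2}$ by $e^{-M\|y\|^2/2}$ in the quadratic term of $\Delta(h_2)$. The linear growth of $\widehat\beta$ then gives

$$\Delta(h_2)\le\Big(\frac{2\pi\sigma^2}\kappa\Big)^{r/2}Z\Big\{-\frac{2(v^T\beta)(v^TX^+\theta)}\kappa+C_0\Big(1+\frac{\|\theta\|^2}{\kappa^2}\Big)\Big\}, \tag{10}$$

where $C_0$ does not depend on $M$. With $\delta$ from Proposition 4, fix $M\ge\max(1,C_0/\delta,4/\delta^2)$. Constants may now depend on $M$. In all cases,

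$$\Delta(h_2)\le C(1+\|\theta\|^2)Z. \tag{11}$$

*Unlucky pairs with large $\theta$.* The expression in braces in Bound (10) is at most $C_0-\delta\|\theta\|^2/\kappa$. Hence there are $R,c_2>0$ such that $\Delta(h_2)\le-c_2Z$ whenever $\|\theta\|\ge R$.

*Pairs with $\|\theta\|<R$.* The first claim of Proposition 4 gives $W\ge c$. Thus $(1+\|\theta\|^2)Z\le CW$.

*Lucky pairs.* Take $F$ and $a$ from Proposition 4. On the ball $D_F+\delta\|\theta\|a\subseteq T_F$,

$$\theta^Tx-\|x\|^2/2\ge\delta^2\|\theta\|^2/2-C(1+\|\theta\|).$$

Integrating over this ball and absorbing the linear and polynomial factors gives $W\ge c\exp\{\delta^2\|\theta\|^2/(4\sigma^2)\}$. The choice of $M$ gives $Z\le\exp\{\delta^2\|\theta\|^2/(8\sigma^2)\}$. Again, $(1+\|\theta\|^2)Z\le CW$.

In the last two cases, Bound (11) implies $\Delta(h_2)+c_2Z\le C_2W$ for some $C_2>0$. This also holds in the first case because $W\ge0$. To finish, note that $Z\ge e^{\varepsilon\|\theta\|^2}$ with $\varepsilon=1/\{2\bar\sigma^2(1+M\bar\sigma^2)\}$. ■

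**Proof of Theorem 7** Take the constants from Proposition 6, and apply Proposition 5 with the same $\varepsilon$. For large $K$, the weight $\tau=c_1/(C_2K^{21})$ is at most one. By convexity,

$$2\Delta\big(\tfrac12(h_1+\tau h_2)\big)\le\Delta(h_1)+\tau\Delta(h_2)\le\Big(e^{-K}-\frac{c_1c_2}{C_2K^{21}}\Big)e^{\varepsilon\|\theta\|^2}.$$

The coefficient on the right is negative for large $K$. Equation (4) gives Bound (7). ■

**Proof of Theorem 8** Proposition 2 and Theorem 7 show that (c) implies (a) and (b). Suppose that (c) fails.

If the domain of $f$ has empty interior, some $v\ne0$ makes $v^Tb$ constant on that domain. Then $v^T\widehat\beta$ is constant and has zero risk at any $\beta$ in the domain. Both (a) and (b) fail.

Otherwise, $f$ is finite and constant on a line with direction $b\neq0$. A closed convex function with this property is invariant under translation along $b$. Stationarity gives $v^T\widehat\beta=b^TX^Ty$ for $v=Gb$, so (b) fails.

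In the submodel $\beta=tb$ with $\sigma$ fixed, the statistic $T=(b^TGb/\|Xb\|^2)\,b^TX^Ty$ is sufficient and normal with mean $v^T\beta$. Moreover, $v^T\widehat\beta=aT$ with $a=\|Xb\|^2/b^TGb\in(0,1]$. Such a multiple of a scalar normal observation is admissible for its mean (Lehmann and Casella, 1998, Section 5.2). Hence (a) fails. ■

**Proof of Theorem 9** Combine Proposition 3 with Theorem 7. ■

### A.4 Size of the Gain

**Proof of Proposition 10** Write $S=X^TX$ and $z=X^Ty$, and put $\beta_0=S^{-1}G\mathbf 1$. For large $t$, choose a unit vector $b\perp\lambda_2t\beta_0+\lambda_1\mathbf 1$, and set $v=Gb$. Use the prior $\beta=t\beta_0+Ub$ with $U\sim N(0,\sigma^2/\lambda_2)$.

The statistic $T=b^T(z-tS\beta_0)$ is sufficient for $U$, and $\mathbb E(U\mid T)=T/b^TGb$. The affine estimator $\bar\beta=G^{-1}(z-\lambda_1\mathbf 1)$ satisfies

$$v^T(\bar\beta-\beta)=T-U\,b^TGb .$$

Thus $v^T\bar\beta$ is the Bayes estimator of $v^T\beta$, and its Bayes risk is bounded in $t$.

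The difference $\widehat\beta-\bar\beta$ is bounded and vanishes when all entries of $\bar\beta$ are positive. Marginally, $\bar\beta$ is Gaussian with mean $t\mathbf 1+O(1)$ and bounded covariance, so this event has probability at least $1-Ce^{-ct^2}$. By Cauchy–Schwarz, $v^T\widehat\beta$ has Bayes risk within $Ce^{-ct^2}$ of the minimum.

The nonnegative gain of $v^T\widetilde\beta$ therefore has prior mean at most $Ce^{-ct^2}$. A bound of the same form holds at some point with $|U|\le1$. Since $\|v\|\ge\lambda_2$ and $\|\beta\|\asymp t$ there, the claim follows. ■

**Proof of Theorem 11** Write $Y=\beta+\xi$, and let $\mathcal V$ be the orthogonal complement of $\{e_1,\beta^*\}$, which has dimension $p-2$. We have

$$|\widehat\beta_j-(Y_j-\lambda_1)|\le2\lambda_11\{Y_j<\lambda_1\}.$$

Vectors in $\mathcal V$ sum to zero. For fixed $t$, the risk of $v^T\widehat\beta$ at $\beta^*+tv$ is therefore $1+o(1)$, uniformly over unit $v\in\mathcal V$. The first coordinate has risk at most one at $\beta^*$. This proves the opening claim.

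(a) It suffices to show that $\mathbb E_{\beta^*}(v^T\widetilde\beta)^2\ge1-o(1)$ uniformly over unit $v\in\mathcal V$. Otherwise, along a subsequence, some $v_p$ has risk at most $1-\epsilon$ for a fixed $\epsilon>0$.

In the submodel $\beta^*+tv_p$, condition $v_p^T\widetilde\beta$ on the sufficient statistic $T=v_p^TY\sim N(t,1)$. This gives estimators of $t$ with risk at most $1+o(1)$ at every $t$ and at most $1-\epsilon$ at zero. They are bounded in $L^2(N(0,1))$. By the Banach–Saks theorem, averages of a subsequence converge in that space, and some of those averages converge almost everywhere. By convexity and Fatou's lemma, the limit has risk at most one everywhere and at most $1-\epsilon$ at zero. This contradicts the admissibility of $T$.

(b) We first improve one coordinate by a fixed amount. Let $\chi(t)=\max(-\lambda_1,\min(t,\lambda_1))$, so that $\widehat\beta_1=Y_1-\chi(Y_1)$. Let $q$ be the even density proportional to $\exp(-\int_0^t\chi)$.

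Since $q$ is not twice differentiable, its characteristic function cannot be bounded in absolute value by $e^{-\omega^2/2}$. Hence some $D(t)=\pm\cos\omega t$ has $d=\int Dq>e^{-\omega^2/2}$. Define

$$\psi(t)=\frac1{q(t)}\int_{-\infty}^t(D-d)\,q .$$

The tails of $q$ are exponential, so $\psi$ is bounded. Also $\psi'-\chi\psi=D-d$. Gaussian integration by parts gives

$$\mathbb E(\widehat\beta_1-\beta_1)\psi(Y_1)=\mathbb ED(Y_1)-d\le e^{-\omega^2/2}-d<0 .$$

Because $X_Ue_1=e_1$, a small fixed $\epsilon>0$ makes $\widehat\mu=X_U\widehat\beta+\epsilon\psi(Y_1)e_1$ better than the lasso by at least some $m>0$. This margin depends on neither $\beta$ nor $p$.

Now predict zero on the event

$$\mathcal E=\{\|X_UY\|^2\le1.05p,\ \|\widehat\mu\|^2\ge p/2\},$$

and predict $\widehat\mu$ otherwise. Put $\mu=X_U\beta$. If $\|\mu\|^2\le p/8$, then $\|\widehat\mu-\mu\|\ge\|\mu\|$ on $\mathcal E$, so switching to zero cannot increase the loss.

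If $\|\mu\|^2>p/8$, then $\mathcal E$ implies

$$2\mu^T\xi\le-\|\mu\|^2/4\qquad\text{or}\qquad\|X_U\xi\|^2\le p-0.35\|\mu\|^2 .$$

Normal and chi-square tail bounds give $\mathbb P(\mathcal E)\le2e^{-c\|\mu\|^2}$ for large $p$. Switching adds at most $2\|\mu\|^2e^{-c\|\mu\|^2}$ to the risk, which is uniformly below $m/2$ for large $p$. The predictor therefore beats the lasso at every $\beta$.

At $\beta^*$, we have $\mu=0$ and $\|X_UY\|^2\sim\chi^2_{p-1}$. When $Y_j>\lambda_1$ for all $j\ge2$, the vectors $\widehat\mu$ and $\xi$ have the same projection onto $\mathcal V$. Hence $\mathbb P(\mathcal E^c)\le Ce^{-cp}$. Since $\mathbb E\|\widehat\mu\|^4=O(p^2)$, Cauchy–Schwarz bounds the risk by $e^{-cp}$ for large $p$, after decreasing $c$. ■

## References

LD Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, 42:855–903, 1971.

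LD Brown. Estimation with incompletely specified loss functions (the case of several location parameters). *Journal of the American Statistical Association*, 70:417–427, 1975.

P Bühlmann and B Yu. Analyzing bagging. *The Annals of Statistics*, 30:927–961, 2002.

X Chen, A Guntuboyina, and Y Zhang. A note on the approximate admissibility of regularized estimators in the Gaussian sequence model. arXiv:1703.00542, 2017.

G De Luca and JR Magnus. Weak versus strong dominance of shrinkage estimators. Tinbergen Institute Discussion Paper 2021-007/III, 2021.

EL Lehmann and G Casella. *Theory of Point Estimation*. Springer, second edition, 1998.

Q Lei, W Hu, and JD Lee. Near-optimal linear regression under distribution shift. arXiv:2106.12108, 2021.

G Liu. Prediction suboptimality of the lasso in sparse linear regression. arXiv:2601.10100, 2026.

RT Rockafellar and RJ-B Wets. *Variational Analysis*. Springer, 1998.

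KJ Ryan and MV Culp. On semi-supervised linear regression in covariate shift problems. *Journal of Machine Learning Research*, 16:3183–3217, 2015.

J Sacks. Generalized Bayes solutions in estimation problems. *Annals of Mathematical Statistics*, 34:751–768, 1963.

PY-S Shao and WE Strawderman. Improving on the James–Stein positive-part estimator. *The Annals of Statistics*, 22:1517–1538, 1994.

N Shinozaki. *A Study of Generalized Inverse of Matrix and Estimation with Quadratic Loss*. PhD thesis, Keio University, 1975.

RJ Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7:1456–1490, 2013.

N Tripuraneni and L Mackey. Single point transductive prediction. In *International Conference on Machine Learning*, 2020.

K Yamamoto and MJ Wainwright. TILT: Target-induced loss tilting under covariate shift. arXiv:2605.14280, 2026.

H Zou and T Hastie. Regularization and variable selection via the elastic net. *Journal of the Royal Statistical Society Series B*, 67:301–320, 2005.
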